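# MARKOV POLICIES FOR NON-MONOTONE RECURSIVE REWARD FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper is concerned with decision processes whose reward is recursive and contracting, but not monotone. We determine how much can be lost by using only Markov policies, and what the best Markov policies can look like.

The processes are those of Furukawa and Iwamoto [1]. They consist of a state space $S$, an action space $A$, a law of motion $q$, and a reward function $g$ built from a one-step rule. We take this rule to be
$$g(s,a,s',u)=r(s,a)+\beta(s,a,s')\,u,$$
where $u$ is the reward still to come. All six examples in [1] are affine in $u$. We suppose that $|r|\le 1$ and $\int|\beta|\,dq\le K<1$, which gives the Lipschitz condition, Assumption (II) of [1]. The multiplier $\beta$ may be negative. We call $\sup_{s,a}\int\beta^-dq$ the *defect*. It vanishes exactly when monotonicity, Assumption (I) of [1], holds.

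Under both assumptions, Theorem 6.6 of [1] gives an optimal stationary policy whenever $A$ is finite. Theorem 5.1 of [1], on the sufficiency of Markov policies, is printed with Assumption (II) alone. This raises the question of how much of the theory survives without (I). We give two exact answers.

First, if the defect is at most $\delta\le K/2$, then the worst possible loss of the best Markov policy, averaged over a given initial distribution, is
$$\frac1{1-K}-\frac1{1-K+2\delta}.$$
In particular, Theorem 5.1 of [1] fails as printed for some system of arbitrarily small defect.

Second, one negative multiplier removes all structure from the best Markov policies. We construct a finite system with two actions which is an ordinary discounted process except on one transition. That transition has arbitrarily small probability and can occur only at the first stage. Consider the policies that are best among Markov policies from a fixed initial state, and the sequences of actions they prescribe at one fixed state from the sixth stage on. *As a single reward varies, these sequences run through every non-empty closed subset of $\{0,1\}^{\mathbb N}$. Rational values of the reward give exactly the non-empty effectively closed subsets.* No finite system can give more. For one rational value, all these sequences are Martin-Löf random. The Markov restriction is essential here, since in the same system one bit of memory suffices for optimality among all policies.

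Iwamoto [4] treated negative multipliers by solving a maximum and a minimum problem together. Fujita and Tsurusaki [5] showed that Markov policies can fail for multiplicative criteria with negative values. Thus the failure itself is not new. Gerlach et al. [6] compare reachability probabilities from different initial states. They give algorithms for general policies and NP-hardness results for stationary deterministic ones. Threshold problems are undecidable for discounted partially observed processes (Madani, Hanks and Condon [7]) and for non-rectangular robust processes (Suilen and Pérez [8]), where optimality may also require infinite memory. I know of no earlier sharp loss bound for signed multipliers, and of no exact description of the possible sets of optimal action sequences in these models. Our description also applies to discounted processes without observations.

Several ideas are borrowed. Section 4 uses a signed form of the imitation argument of Derman and Strauch [3]. Testing equality of words by a squared difference of expansions is familiar from probabilistic automata [9]. Computation on rows of doubling length goes back at least to Robinson [10]. Non-recursive and effectively closed behavior was obtained from finite tiling rules by Myers [11] and Hochman [12].

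Sections 2 and 3 fix the notation and the decision problem. Section 4 proves the loss bound. In Section 5 we describe every closed set by one fixed system of linear equations in digit expansions. Section 6 turns the squared error of these equations into the expected reward of a Markov policy. Section 7 contains the main theorem, its converse and its consequences.

## 2. Notation and preliminary facts.

Probabilistic notation follows [1] and [2]. Thus $P(X)$ is the set of probabilities on a Borel set $X$, $Q(Y|X)$ is the set of conditional probabilities on $Y$ given $X$, and juxtaposition denotes products and integration. The mass of a finite positive measure $m$ is $\|m\|$. We write $[\,\cdot\,]$ for the indicator of a statement, and put $0^0=1$.

LEMMA 2.1 (Blackwell [2]; see [1, Lemma 2.1]). *If $\sigma\in Q(Y|X)$ and $u$ is a bounded Baire function on $XY$, there is a measurable $f:X\to Y$ with $u(x,f(x))\ge\sigma u(x)$ for all $x$.*

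Let $\Omega=\{0,1\}^{\mathbb N}$, where $\mathbb N=\{1,2,\dots\}$. A subset of $\Omega$ is *effectively closed* if its complement is the union of a recursively enumerable family of cylinders.

LEMMA 2.2 (see [13]). *The set of $x\in\Omega$ such that, for every $n$, the word $x(1)\cdots x(n)$ has prefix-free Kolmogorov complexity at least $n-1$ is non-empty and effectively closed. Its elements are Martin-Löf random, and in particular not computable.*

Fix a Turing machine $\mathcal U$ with two read-only inputs $x,o\in\Omega$. When $o$ begins with $1^m0$, it simulates the $m$-th machine of this kind on $x$ and the rest of $o$. Put
$$C(o)=\{x\in\Omega:\ \mathcal U\text{ never halts on }(x,o)\}.$$

Every closed set $C$ equals $C(o)$ for some $o$. Indeed, let the rest of $o$ indicate which cylinders miss $C$, and let the machine search for one that contains $x$. If $C$ is effectively closed, the machine can enumerate suitable cylinders itself, so we may take $o=1^m000\cdots$.

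## 3. Decision problems with signed multipliers.

A *system* consists of non-empty Borel sets $S$ and $A$, a law $q\in Q(S|SA)$, and Baire functions $r$ on $SA$ and $\beta$ on $SAS$ such that
$$|r|\le1,\qquad \int|\beta(s,a,s')|\,q(ds'|s,a)\le K<1\quad\text{for all }s,a.$$
Put $B_1=1$ and $B_{n+1}=B_n\beta(s_n,a_n,s_{n+1})$. The reward is
$$g=\sum_{n\ge1}B_n\,r(s_n,a_n).$$

Since $\mathbb E|B_n|\le K^{n-1}$, this series converges almost surely and in mean under every policy. Its expectation, as a function of the initial state, is $I(\pi)$. If $I_n(\pi)$ is the expectation of the first $n$ terms, then
$$|I(\pi)-I_n(\pi)|\le K^n/(1-K).\tag{3.1}$$
By linearity of conditional expectation, $g$ is recursive in the sense of [1, (5.1)]. It is also stationary, has uniformly bounded expectations, and satisfies Assumption (II) with $K_n=K$.

As in [1], a *Markov policy* is a sequence $\{f_1,f_2,\dots\}$ of measurable maps from $S$ to $A$. A *randomized Markov policy* is a sequence of elements of $Q(A|S)$.

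DEFINITION 3.1. Let $S$ be finite, $A=\{0,1\}$, and $s^0,s^*\in S$. A Markov policy is *Markov-optimal* if it maximizes $I(\pi)(s^0)$ among Markov policies. The *trace* of $\{f_n\}$ is the sequence $(f_{t+5}(s^*))_{t\ge1}\in\Omega$.

The trace starts at stage 6 only because $s^*$ cannot be reached earlier in our construction.

LEMMA 3.1. *In the setting of Definition 3.1, the Markov-optimal policies form a non-empty compact set. No randomized Markov policy does better at $s^0$. If a randomized Markov policy $\{\sigma_n\}$ does equally well, then every Markov policy with $\sigma_n(f_n(s)|s)>0$ for all $n,s$ is Markov-optimal.*

PROOF. By (3.1), $I(\cdot)(s^0)$ is continuous on the compact space $(A^S)^{\mathbb N}$. This proves the first assertion.

Given $\{\sigma_n\}$, draw the actions $f_n(s)$ independently with laws $\sigma_n(\cdot|s)$. Each pair $(n,s)$ is consulted at most once along a history. Hence the reward of $\{\sigma_n\}$ is the average reward of the policy drawn. If this average equals the maximum, then by continuity the maximum is attained throughout the support of the draw. ∎

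## 4. The loss of Markov policies.

For $0<K<1$ and $\delta\ge0$, put $\bar\delta=\min(\delta,K/2)$ and
$$\ell(K,\delta)=\frac1{1-K}-\frac1{1-K+2\bar\delta}.$$

THEOREM 4.1. (a) *In a system of defect at most $\delta$, for every $p\in P(S)$ and every policy $\pi$ there is a Markov policy $\pi^*$ such that*
$$pI(\pi^*)\ge pI(\pi)-\ell(K,\delta).$$

(b) *There are a system of defect $\bar\delta$ with two states and two actions, a probability $p$, and a policy $\pi$, such that $pI(\pi^*)\le pI(\pi)-\ell(K,\delta)$ for every Markov policy $\pi^*$, randomized or not.*

PROOF. (a) Define kernels $q^\pm(G|s,a)=\int_G\beta^\pm\,dq$. Under $p$ and $\pi$, define measures on $SA$ by
$$m_n^\pm(G)=\mathbb E\big(B_n^\pm\,[(s_n,a_n)\in G]\big).$$
Factor them as $m_n^\pm=\bar m_n^\pm\sigma_n^\pm$, where $\bar m_n^\pm$ is the marginal on $S$ and $\sigma_n^\pm\in Q(A|S)$. Then
$$\bar m_1^+=p,\qquad \bar m_1^-=0,\qquad \bar m_{n+1}^\pm=m_n^+q^\pm+m_n^-q^\mp .$$

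We construct signed measures $\mu_n$ on $S$ and a randomized Markov policy $\sigma=\{\sigma_n\}$. Start with $\mu_1=p$. Given $\mu_n$, with Jordan parts $\mu_n^\pm$, let $\sigma_n$ equal $\sigma_n^+$ on the positive set of a Hahn decomposition and $\sigma_n^-$ elsewhere. Put
$$\nu_n^\pm=\mu_n^\pm\sigma_n^\pm,\qquad \rho_{n+1}^\pm=\nu_n^+q^\pm+\nu_n^-q^\mp,\qquad \mu_{n+1}=\rho_{n+1}^+-\rho_{n+1}^- .$$
Since $\mu_n\sigma_n=\nu_n^+-\nu_n^-$, induction shows that $\mu_n(G)=\mathbb E(B_n[s_n\in G])$ under $p$ and $\sigma$. Induction also gives
$$\nu_n^\pm\le m_n^\pm,\qquad \mu_{n+1}^\pm\le\rho_{n+1}^\pm\le\bar m_{n+1}^\pm.$$

For $n\ge2$, the mass of each sign cancelled at stage $n$ is
$$c_n=\|\rho_n^+\|-\|\mu_n^+\|=\|\rho_n^-\|-\|\mu_n^-\|.$$
Let $e_n=\|m_n^+-\nu_n^+\|+\|m_n^--\nu_n^-\|$. Then $e_1=0$ and $e_{n+1}\le Ke_n+2c_{n+1}$. Therefore
$$pI(\pi)-pI(\sigma)\le\sum_{n\ge1} e_n\le\frac2{1-K}\sum_{n\ge2}c_n.\tag{4.1}$$

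Suppose first that $\delta\le K/2$, and put $\alpha=\delta/(1-K+2\delta)\le1/2$. At every $(s,a)$,
$$\alpha q^+(S)+(1-\alpha)q^-(S)\le\alpha K+(1-2\alpha)\delta=\alpha,$$
$$\alpha q^-(S)+(1-\alpha)q^+(S)\le1-\alpha .$$
Hence $\Psi_n=\alpha\|\mu_n^+\|+(1-\alpha)\|\mu_n^-\|$ satisfies $\Psi_{n+1}+c_{n+1}\le\Psi_n$. It follows that $\sum c_n\le\Psi_1=\alpha$.

For arbitrary $\delta$, the total masses $T_n=\|\mu_n^+\|+\|\mu_n^-\|$ satisfy $T_1=1$ and $T_{n+1}+2c_{n+1}\le KT_n$. Summing gives $\sum c_n\le K/2$. In either case
$$\sum c_n\le\frac{\bar\delta}{1-K+2\bar\delta},$$
so the right side of (4.1) is at most $\ell(K,\delta)$.

It remains to remove the randomization. Fix all rules of a randomized Markov policy except the $n$-th, $\sigma_n$. Then $pI$ has the form $\text{const}+\mu\sigma_nu$, where the finite signed measure $\mu$ and the bounded Baire function $u$ on $SA$ do not depend on $\sigma_n$. Apply Lemma 2.1 to $u$ on the positive set of $\mu$, and to $-u$ on its complement. This replaces $\sigma_n$ by a non-randomized rule without decreasing $pI$. Doing so for $n=1,2,\dots$ and using (3.1), we obtain $\pi^*$.

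(b) Take $S=\{1,2\}$, $A=\{0,1\}$, $r(s,a)=2a-1$, and $p$ uniform. Whatever the action, the state changes with probability $\bar\delta/K$, and then $\beta=-K$. Otherwise the state stays and $\beta=K$.

The policy $a_n=[B_n>0]$ earns $1/(1-K)$. On the other hand, under every policy,
$$\mathbb E(B_n[s_n=s])=\tfrac12(K-2\bar\delta)^{n-1}\qquad(s=1,2).$$
So a Markov policy, randomized or not, earns at most $1/(1-K+2\bar\delta)$. ∎

If $\delta>0$ and $\varepsilon<\ell(K,\delta)$, no Markov policy $(p,\varepsilon)$-dominates the policy in (b). Thus Assumption (II) alone does not suffice for Theorem 5.1 of [1] or its Corollary.

## 5. Doubling and digit equations.

We first test membership in $C(o)$ with a finite automaton which reads one letter and writes two at each step.

LEMMA 5.1. *There are finite sets $\Gamma$ and $Z$, elements $\gamma_1\in\Gamma$ and $z_1\in Z$, a subset $\Gamma_0\subset\Gamma$, and a map $\Delta:\Gamma\times Z\times\{0,1\}^2\to\Gamma\times Z\times Z$ with the following property. For $x,o\in\Omega$, define sequences by $\gamma(1)=\gamma_1$, $z(1)=z_1$ and*
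$$\big(\gamma(t+1),z(2t),z(2t+1)\big)=\Delta\big(\gamma(t),z(t),x(t),o(t)\big),\qquad t\ge1.\tag{5.1}$$
*Then $x\in C(o)$ if and only if $\gamma(t)\notin\Gamma_0$ for all $t$.*

PROOF. *Storing the inputs.* Put $\xi(t)=(x(t),o(t))$ and
$$d(1)=\#,\qquad d(2t)=d(t),\qquad d(2t+1)=\xi(t).\tag{5.2}$$
For $k\ge0$, call the positions $2^k\le t<2^{k+1}$ *row $k$*, and let $D_k$ be the word that $d$ spells on this row. We have $d(2^k)=\#$ and $d((2n+1)2^i)=\xi(n)$ for $n\ge1$, $i\ge0$. Thus $D_k$ begins with its only $\#$. It contains each of $\xi(1),\dots,\xi(2^k-1)$ in a place determined by $k$ and the index.

Call $D_k$ *good* if $\mathcal U$ does not halt on $(x,o)$ within $k$ steps. In those steps $\mathcal U$ reads at most $k\le2^k-1$ symbols of each input, so goodness depends only on the word $D_k$. If $x\in C(o)$, every $D_k$ is good. Otherwise only finitely many are good.

*Testing one row.* Locating the required $\xi(n)$ and simulating $k$ steps of $\mathcal U$ takes $O(k+1)$ work cells. After enlarging the alphabet, goodness is therefore decided by a one-tape machine that uses only the $2^k$ cells of its input. Arrange these cells in a circle, with a flag on the symbol $\#$ serving as the end marker.

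We may assume that the head always moves forward. To simulate a backward move, write a temporary mark and carry the symbol that should have been written. At each following cell, deposit the carried symbol and pick up the one found there. On returning to the mark, treat that cell as holding the symbol now carried. The circular word has been rotated by one place, and the head is on the required symbol.

We thus have a finite control set $\Phi$, a finite alphabet $T$ containing the letters of the $D_k$, and a map $\tau:\Phi\times T\to\Phi\times T$. The set $\Phi$ contains a state *start* and absorbing states *yes* and *no*. Beginning in *start*, repeated left-to-right laps of $\tau$ over $D_k$ eventually reach *yes* if $D_k$ is good, and *no* otherwise.

*The automaton.* Let $z(t)=(d(t),w(t))$, where $w(t)\in T\cup\{\bot\}$ and $\bot\notin T$. Let $\gamma(t)$ consist of a state $\varphi\in\Phi$ and a mode, *load* or *run*. Initially $z(1)=(\#,\bot)$ and $\gamma(1)=(\textit{yes},\textit{run})$. Step $t$ does the following, in order.

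1. If $d(t)=\#$ and $\varphi=\textit{yes}$, reset $\varphi$ to *start* and set the mode to *load*. If $d(t)=\#$ and $\varphi\ne\textit{yes}$, set the mode to *run*.
2. Let $b=d(t)$ in mode *load*, and $b=w(t)$ in mode *run*. If $b=\bot$, put $w(2t)=\bot$. Otherwise replace $(\varphi,w(2t))$ by $\tau(\varphi,b)$.
3. Put $w(2t+1)=\bot$, and define $d(2t)$ and $d(2t+1)$ by (5.2).

These rules have the form (5.1). Let $\Gamma_0$ consist of the elements with $\varphi=\textit{no}$.

If row $k$ is processed in mode *load*, the automaton performs the first lap on $D_k$. It leaves the resulting word on the $w$-track of row $k+1$, in the same order and interspersed with $\bot$. Each following row in mode *run* performs one more lap and passes the word on in the same way. So $D_k$ is tested to completion. The answer *no* enters $\Gamma_0$, and the answer *yes* causes the next row to be loaded.

If $\Gamma_0$ is entered, some $D_k$ is not good. If it is never entered, infinitely many $D_k$ are good. This proves the lemma. ∎

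For a finite set $J$ and $u=(u_j)_{j\in J}\in\Omega^J$, put $U_j(X)=\sum_{t\ge1}u_j(t)X^t$.

LEMMA 5.2. *There is a finite set $J$, with a distinguished element $*$, such that the following holds for every sufficiently small rational $\lambda>0$. There are functions $L_0,\dots,L_N$ on $\Omega^J$, each a rational linear combination of $1$ and the quantities $U_j(\lambda)$, $U_j(\lambda^2)$, with this property. For $x,o\in\Omega$ and $\omega=\sum_t o(t)\lambda^t$, the equations*
$$L_0(u)=\omega,\qquad L_1(u)=\dots=L_N(u)=0\tag{5.3}$$
*have a solution with $u_*=x$ if and only if $x\in C(o)$.*

PROOF. Let $\Sigma=(\Gamma\setminus\Gamma_0)\times Z\times\{0,1\}^2$ and $J=\Sigma\cup\{*\}$. For $j\in\Sigma$, write $j=(\hat\gamma_j,\hat z_j,\hat x_j,\hat o_j)$ and $\Delta(j)=(\gamma'_j,z'_j,z''_j)$. Consider the following identities of formal power series, in which $j$ runs over $\Sigma$:
$$\sum_jU_j(X)=\frac X{1-X},\tag{5.4}$$
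$$\sum_{\hat\gamma_j=\gamma}U_j(X)=[\gamma=\gamma_1]X+X\sum_{\gamma'_j=\gamma}U_j(X)\qquad(\gamma\in\Gamma),\tag{5.5}$$
$$\sum_{\hat z_j=z}U_j(X)=[z=z_1]X+\sum_{z'_j=z}U_j(X^2)+X\sum_{z''_j=z}U_j(X^2)\qquad(z\in Z),\tag{5.6}$$
$$\sum_{\hat x_j=1}U_j(X)=U_*(X),\qquad \sum_{\hat o_j=1}U_j(X)=\sum_to(t)X^t.\tag{5.7}$$

Identity (5.4) says that for each $t$ exactly one $j(t)\in\Sigma$ has $u_{j(t)}(t)=1$. Given this, (5.5) and (5.6) say that the sequence $j(t)$ obeys (5.1) and its initial conditions. Finally, (5.7) says that its inputs are $u_*$ and $o$. Since $\Sigma$ excludes $\Gamma_0$, Lemma 5.1 shows that the identities have a solution with $u_*=x$ exactly when $x\in C(o)$.

For every $u\in\Omega^J$, both sides of each identity have integer coefficients between $0$ and $|\Sigma|$. Suppose that $\lambda<1/(|\Sigma|+1)$ and that the two sides first differ at $X^n$. At $X=\lambda$, this term contributes at least $\lambda^n$ to the difference in absolute value. All later terms together contribute at most $|\Sigma|\lambda^{n+1}/(1-\lambda)<\lambda^n$. Hence each identity holds if and only if it holds at $X=\lambda$.

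Take for $L_0$ the left side of the second identity in (5.7), at $X=\lambda$. Take for $L_1,\dots,L_N$ the differences of the two sides of the other identities, at $X=\lambda$. ∎

## 6. Quadratic forms and copying states.

Fix rational numbers $0<K<1$ and $0<\delta\le K/2$. Fix $\lambda<K$ as in Lemma 5.2; then $\sum_t\lambda^t<1$. For $0\le\omega\le1$ put
$$F(u,\omega)=\omega^2-(L_0(u)-\omega)^2-\sum_{l=1}^NL_l(u)^2.\tag{6.1}$$
We shall make $F$, up to an increasing affine change, the reward of the Markov policies which survive a preliminary maximization.

Adjoin two indices to $J$, writing $J'=J\cup\{\mathrm{one}\}$ and $J''=J'\cup\{\mathrm{par}\}$. Put
$$y_j(t)=2u_j(t)-1\quad(j\in J),\qquad y_{\rm one}(t)=1,\qquad y_{\rm par}(t)=\omega.$$

DEFINITION 6.1. An *elementary form* is a function
$$E_{i,j,\theta,\eta}=\sum_{t\ge1}\sum_{n\ge0}\theta^t\eta^n\,y_i(t)\,y_j(t+n),$$
where $i\in J'$, $j\in J''$, and $\theta,\eta$ are rational with $0<\theta<K$ and $0\le\eta<K$.

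LEMMA 6.1. *We can write $F=\sum_{k=1}^Mb_kE_k$, where the $b_k$ are non-zero rationals and the $E_k=E_{i_k,j_k,\theta_k,\eta_k}$ are elementary forms. None of these coefficients or parameters depends on $\omega$.*

PROOF. Put $Y_i(\alpha)=\sum_t\alpha^ty_i(t)$. Then $2U_j(\alpha)=Y_j(\alpha)+Y_{\rm one}(\alpha)$, and $1$ is a rational multiple of $Y_{\rm one}(\lambda)$. So every $L_l$ is a rational combination of the $Y_i(\alpha)$ with $i\in J'$ and $\alpha\in\{\lambda,\lambda^2\}$.

Now $F=2\omega L_0-\sum_{l=0}^NL_l^2$, and we have
$$\omega Y_i(\alpha)=E_{i,\mathrm{par},\alpha,0},$$
$$Y_i(\alpha)Y_j(\alpha')=E_{i,j,\alpha\alpha',\alpha'}+E_{j,i,\alpha\alpha',\alpha}-E_{i,j,\alpha\alpha',0}.$$
The second identity follows by splitting the double sum according to which time comes first, and subtracting the diagonal once. ∎

We now define the system $\mathcal M_\omega$. Let $\epsilon_k$ be the sign of $b_k$, and put
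$$w_k=\frac{\kappa_0\,|b_k|\,\theta_k}{(K-\theta_k)(K-\eta_k)},$$
where $\kappa_0>0$ is chosen so that $\sum w_k=1$.

The action set is $\{0,1\}$. The states are:

- $s^0$, $s^+$, $s^-$, and an absorbing state $\partial$;
- *waiting states* $e_k^\pm$ and *copying states* $c_k^\pm$, for $1\le k\le M$;
- *delay states* $(j,\eta)$, for $j\in J''$ and $\eta\in\{0,\eta_1,\dots,\eta_M\}$;
- *paying states* $j\in J''$.

The law of motion is given by the following rules. Any probability not assigned goes to $\partial$.

1. From $s^0$, move to each of $s^+$ and $s^-$ with probability $\delta/K$.
2. From $s^\pm$, move to $e_k^\pm$ with probability $w_k$.
3. At $e_k^\pm$, stay with probability $\theta_k/K$, and otherwise move to $c_k^\pm$.
4. At $c_k^+$, under action $a$, put $\zeta=2a-1$. Move to $(i_k,0)$ with probability $(1+\zeta)/3$, and to $(j_k,\eta_k)$ with probability $(1+\epsilon_k\zeta)/6$. If these states coincide, add the probabilities. At $c_k^-$, use the same rule with $\zeta=0$, whatever the action.
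5. At $(j,\eta)$, stay with probability $\eta/K$, and otherwise move to $j$.
6. From a paying state, move to $\partial$.

The rewards are $r(j,a)=2a-1$ for $j\in J$, $r(\mathrm{one},a)=1$ and $r(\mathrm{par},a)=\omega$. All other rewards are zero. The multiplier is $-K$ on the transition from $s^0$ to $s^-$, and $K$ on every other transition. The defect is therefore $\delta$.

To a Markov policy $\pi=\{f_n\}$ we attach the sequences
$$u_j(t)=f_{t+5}(j)\quad(j\in J),\qquad \zeta_k(t)=2f_{t+3}(c_k^+)-1\quad(1\le k\le M).$$
These can be chosen freely and independently of one another.

LEMMA 6.2. *There are rationals $v_0$ and $\kappa>0$, independent of $\omega$, such that every Markov policy in $\mathcal M_\omega$ satisfies*
$$I(\pi)(s^0)\le v_0+\kappa F(u,\omega).$$
*Equality holds if and only if $\zeta_k(t)=y_{i_k}(t)$ for all $k$ and $t$.*

PROOF. Let $V_n(s)$ be the expected reward from stage $n$ on, starting at $s$ and discounted to stage $n$. At the paying states, $V_{t+5}(j)=y_j(t)$. Rule 5 gives
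$$V_{t+4}(j,\eta)=(K-\eta)\sum_{n\ge0}\eta^ny_j(t+n).$$
In particular, $V_{t+4}(i_k,0)=Ky_{i_k}(t)$. Writing $W_k(t)=V_{t+4}(j_k,\eta_k)$, we also have
$$|W_k(t)|\le\frac{K-\eta_k}{1-\eta_k}\le K.$$

In rule 4, the terms which do not contain $\zeta$ are the same at $c_k^+$ and $c_k^-$. Hence
$$V_{t+3}(c_k^+)-V_{t+3}(c_k^-)=\frac K6\,\zeta_k(t)\big(2Ky_{i_k}(t)+\epsilon_kW_k(t)\big).$$
Rules 3, 2 and 1 give, respectively,
$$V_3(e_k^\pm)=(K-\theta_k)\sum_{t\ge1}\theta_k^{t-1}V_{t+3}(c_k^\pm),\qquad V_2(s^\pm)=K\sum_kw_kV_3(e_k^\pm),$$
$$I(\pi)(s^0)=\delta\big(V_2(s^+)-V_2(s^-)\big).\tag{6.2}$$
Combining these formulas,
$$I(\pi)(s^0)=\frac{\delta K^2}6\sum_kw_k(K-\theta_k)\sum_{t\ge1}\theta_k^{t-1}\zeta_k(t)\big(2Ky_{i_k}(t)+\epsilon_kW_k(t)\big).$$

Since $y_{i_k}(t)=\pm1$ and $|W_k(t)|\le K$, the last bracket is non-zero and has the sign of $y_{i_k}(t)$. It does not depend on any $\zeta$. So, for fixed $u$, the unique maximizing choice is $\zeta_k(t)=y_{i_k}(t)$. With this choice the inner sum equals
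$$\frac{2K}{1-\theta_k}+\epsilon_k\frac{K-\eta_k}{\theta_k}E_k .$$
By the definition of $w_k$, the lemma follows with
$$v_0=\frac{\delta K^3}3\sum_kw_k\frac{K-\theta_k}{1-\theta_k},\qquad \kappa=\frac{\delta K^2\kappa_0}6 .\qquad∎$$

## 7. Markov-optimal policies.

THEOREM 7.1. *Let $K$ and $\delta$ be rational, with $0<K<1$ and $0<\delta\le K/2$. There are systems $\mathcal M_\omega$, $0\le\omega\le1$, with a common finite state space, two actions, and distinguished states $s^0$ and $s^*$, having the following properties.*

(a) *All data are rational and independent of $\omega$, except that the reward at one state is $\omega$. The multiplier is $K$ on all transitions but one, where it is $-K$. That transition leaves $s^0$, which is never re-entered. The defect is $\delta$.*

(b) *For every non-empty closed $C\subset\Omega$, there is an $\omega$ such that the traces of the Markov-optimal policies of $\mathcal M_\omega$ are exactly the elements of $C$.*

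(c) *If $C$ is non-empty and effectively closed, $\omega$ can be taken rational.*

PROOF. Take the systems of Section 6, and let $s^*$ be the paying state $*$. Then (a) holds by construction, and the trace of a policy is $u_*$.

Choose $o$ with $C=C(o)$, and put $\omega=\sum_to(t)\lambda^t$. By Lemma 6.2 and (6.1), every Markov policy satisfies
$$I(\pi)(s^0)\le v_0+\kappa\omega^2.\tag{7.1}$$
Equality holds exactly when $u$ solves (5.3) and $\zeta_k=y_{i_k}$ for all $k$. By Lemma 5.2, there is such a policy with trace $x$ if and only if $x\in C$. Since $C$ is non-empty, the bound is attained, and (b) follows.

In case (c) we may take $o=1^m000\cdots$, and then $\omega$ is rational. ∎

The next theorem shows that neither (b) nor (c) can be extended.

THEOREM 7.2. *In any system with finite $S$ and $A=\{0,1\}$, the traces of the Markov-optimal policies form a non-empty closed set. If the data are rational, this set is effectively closed.*

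PROOF. The first assertion follows from Lemma 3.1, since the trace map is continuous.

For the second, we may take $K$ rational. Let $v$ and $v_n$ be the maxima of $I(\cdot)(s^0)$ and $I_n(\cdot)(s^0)$ over Markov policies. Let $v(x)$ and $v_n(x)$ be the corresponding maxima over Markov policies with trace $x$. By (3.1), $v(x)<v$ holds if and only if
$$v_n(x)<v_n-2K^n/(1-K)\qquad\text{for some }n.$$
For each $n$, this is a decidable condition on the first $n$ symbols of $x$. Hence the complement of the set of traces is a recursively enumerable union of cylinders. ∎

COROLLARY. *The systems $\mathcal M_\omega$ of Theorem 7.1 have the following further properties.*

(i) *Each $x\in\Omega$ is, for some $\omega$, the trace of every Markov-optimal policy.*

(ii) *There is a rational $\omega$ for which every Markov-optimal policy has a Martin-Löf random trace, and its first $n$ decision rules have prefix-free complexity at least $n-O(1)$. For this $\omega$, no computable Markov policy attains the Markov optimum, even if randomization is allowed.*

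(iii) *It is undecidable, given a rational $\omega\in[0,1]$, whether some Markov policy attains $v_0+\kappa\omega^2$ at $s^0$.*

PROOF. For (i), take $C=\{x\}$.

For (ii), take the set of Lemma 2.2. The first $n$ rules determine the first $n-5$ symbols of the trace, which gives the complexity bound. Suppose that a randomized Markov policy with uniformly computable probabilities attained the optimum. For each $(n,s)$ we could effectively find an action of probability greater than $1/3$. By Lemma 3.1 this would give a computable Markov-optimal policy, which is impossible.

For (iii), given a Turing machine, compute an index $m$ of a machine which ignores its inputs and simulates the given one on an empty tape. Put $o=1^m000\cdots$ and $\omega=\lambda+\dots+\lambda^m$. Equality in (7.1) is attainable exactly when $C(o)\ne\emptyset$, that is, when the given machine never halts. ∎

We close with three interpretations of $\mathcal M_\omega$.

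First, if the one negative multiplier is changed to $K$, both assumptions of [1] hold and a stationary policy is optimal. Thus, within the Markov class, monotonicity cannot be given up on even one transition.

Second, by (6.2), Theorem 7.1 describes the Markov policies that maximize the *difference between the values of two initial states* in an ordinary finite discounted process. Only the numbering of the stages changes.

Third, adjoining the sign of $B_n$ to the state gives an ordinary $K$-discounted process on $S\times\{-1,1\}$, with reward $\pm r$. If this state is observed, a stationary policy is optimal, so one bit of memory suffices in $\mathcal M_\omega$, as in [4]. If instead nothing is observed and the action set is taken to be $A^S$, the action sequences are precisely our Markov policies. Hence every non-empty closed subset of $\Omega$ is also obtained by reading one coordinate of the optimal action sequences, from stage 6 on, in a finite discounted process without observations. Rational data suffice when the set is effectively closed.
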